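# A Short Proof of Valid Inequalities for Shortest-Path Routing

Claude

*Autonomous unpublished manuscript*

Keywords: OSPF routing, ECMP, valid inequalities, circular flows

**Abstract**

Tomaszewski, Pióro, Dzida, Mycek and Zagożdżon gave a mixed-integer program H whose optimal solutions, when of value below 1, yield inequalities that cut off a fractional routing vector and hold for every admissible shortest-path routing. We prove this theorem by evaluating one sum, with no auxiliary linear program and no duality theorem. The proof covers all feasible solutions of H, and it also gives their cuts for binary vectors. Two complements follow. If the tolerance in H is small enough, then H finds a most violated inequality, when one exists, among those of the same form that are valid for a relaxation of the admissible set. The corresponding validity claim for their other program, G, fails for fractional vectors on a four-node network, and holds under an additional condition.

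## 1 Introduction

In a network running OSPF with equal-cost multi-path (ECMP) splitting, the operator chooses link weights, and traffic follows all the resulting shortest paths. An integer programming model of such a network has a binary variable for each link and destination. Only some binary vectors arise from weights, so a branch-and-cut algorithm needs inequalities that exclude the others.

Tomaszewski et al. [1] generate such inequalities from circular flows. Their main theorem, [1, Proposition 4.5], concerns the separation of fractional vectors by a mixed-integer program H. Its proof has three stages. First, a companion paper supplies a linear programming test of admissibility and a transformed dual of that test. Second, a lemma converts a dual solution for the fractional vector into a dual solution for any binary vector that violates the cut. Third, the dual objective is evaluated at the converted solution. This is the only earlier proof of the theorem that we know.

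We dispense with the test, its dual and the conversion. If a vector violating the cut came from weights, then summing its reduced link lengths against the flow would give an immediate contradiction. The whole proof consists of this sum (Lemma 3.1) and three one-line checks (Proposition 4.2).

The ingredients are classical. Node potentials cancel along a circulation, and our sum is the kind of computation that underlies weak duality. Broström and Holmberg [2] use circulations and "valid cycles" to explain why compatible weights fail to exist. Call and Holmberg [3] give cycle-basis models of inverse shortest path problems. Bley [4] uses routing conflicts in a decomposition algorithm, and [5] surveys the area. Bodwin [6] characterizes systems of unique shortest paths by flows, and refutes realizability by adding inequalities until the weights cancel. We do not claim the idea of a flow certificate. Our contribution is a sign condition that depends only on the cut, so that the certificate never has to be moved from one routing vector to another. (Our account of [2]–[5] rests on abstracts and recollection. No proof below depends on them.)

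The paper fixes the model (Section 2), proves the lemma (Section 3), and derives the cuts for binary and fractional vectors (Section 4). It then examines the program G of [1] (Section 5).

## 2 Routing problem formulation

Let $(\mathcal V,\mathcal E)$ be a finite directed graph in which link $e$ leads from $a(e)$ to $b(e)$. Let $\mathcal K=\mathcal E\times\mathcal V$ be the set of link–destination pairs $k=(e,v)$. Given weights $w_e$ and potentials $r_{tv}$ ($t,v\in\mathcal V$), define the reduced lengths

$$\ell_{ev}=r_{b(e)v}+w_e-r_{a(e)v}. \tag{1}$$

As in [1], a vector $u\in\{0,1\}^{\mathcal K}$ is *admissible* if there are $w\ge1$ and $r\ge0$, with all $r_{vv}=0$, such that $1-u_k\le \ell_k\le M(1-u_k)$ for all $k$. Here $M$ is a large constant. The set of admissible vectors is denoted by $\mathcal U$. Demands and capacities play no part in what follows.

We work with the relaxation $\mathcal U^*\supseteq\mathcal U$ consisting of the binary vectors $u$ for which some real $w,r$ satisfy

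$$w\ge1,\qquad \ell_k=0\ \text{ if }u_k=1,\qquad \ell_k\ge1\ \text{ if }u_k=0. \tag{2}$$

An inequality valid for $\mathcal U^*$ is valid for $\mathcal U$, whatever the value of $M$.

The inequalities under study are indexed by disjoint sets $\mathcal I^1,\mathcal I^0\subseteq\mathcal K$:

$$S(\mathcal I^1,\mathcal I^0;u):=\sum_{k\in\mathcal I^1}(1-u_k)+\sum_{k\in\mathcal I^0}u_k\ \ge\ 1. \tag{3}$$

A binary vector violates (3) exactly when it equals 1 on $\mathcal I^1$ and 0 on $\mathcal I^0$.

## 3 Routing feasibility

For $u^0\in[0,1]^{\mathcal K}$, the set $\mathcal F_{u^0}$ of [1] consists of the pairs $(\varphi,\pi)\in\mathbb R^{\mathcal K}\times\mathbb R^{\mathcal K}$ satisfying

$$
\begin{aligned}
&\textstyle\sum_{v}\varphi_{ev}\ge0 && e\in\mathcal E, &&\text{(4a)}\\
&\textstyle\sum_{e:\,a(e)=t}\varphi_{ev}=\sum_{e:\,b(e)=t}\varphi_{ev} && t,v\in\mathcal V, &&\text{(4b)}\\
&\varphi_k\le u^0_k\pi_k,\quad \pi_k\ge0 && k\in\mathcal K, &&\text{(4c)}\\
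&\textstyle\sum_k\big((1+u^0_k)\pi_k-\varphi_k\big)\le1. && &&\text{(4d)}
\end{aligned}
$$

We call $\varphi$ a *circular flow* if it satisfies (4a) and (4b). Its entries may be negative. For $A\subseteq\mathcal K$ we write $\varphi(A)=\sum_{k\in A}\varphi_k$. All our validity statements come from the following lemma.

**Lemma 3.1.** *Let $\mathcal I^1,\mathcal I^0\subseteq\mathcal K$ be disjoint, and let $\varphi$ be a circular flow with*

$$\varphi_k\le0\ \text{ for all }k\notin\mathcal I^1,\qquad \varphi(\mathcal K\setminus\mathcal I^0)>0. \tag{5}$$

*Then (3) holds for every $u\in\mathcal U^*$.*

**Proof.** Suppose that $u\in\mathcal U^*$ violates (3), and take $w,r$ as in (2). Then $\ell_k=0$ on $\mathcal I^1$, $\ell_k\ge1$ on $\mathcal I^0$, and $\ell_k\ge0$ everywhere. Since $\varphi_k\le0$ outside $\mathcal I^1$, the product $\ell_k\varphi_k$ is at most $\varphi_k$ on $\mathcal I^0$ and at most 0 elsewhere. Hence

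$$\varphi(\mathcal I^0)\ \ge\ \sum_k\ell_k\varphi_k\ =\ \sum_e w_e\sum_v\varphi_{ev}\ \ge\ \varphi(\mathcal K). \tag{6}$$

The equality holds because each $r_{tv}$ has coefficient zero by (4b). The last step uses $w\ge1$ and (4a). But (6) contradicts (5). □

## 4 Valid inequalities

We begin with binary vectors. The next statement contains Propositions 4.2 and 4.3 of [1], which take $\mathcal I^1=\{k:u^0_k=1,\ \varphi_k\ne0\}$ and $\mathcal I^1=\{k:\varphi_k>0\}$, respectively.

**Proposition 4.1.** *Let $u^0$ be binary, and let $(\varphi,\pi)\in\mathcal F_{u^0}$ satisfy $\sum_k u^0_k\varphi_k>0$. Put $\mathcal I^0=\{k:u^0_k=0,\ \varphi_k\neq0\}$, and let $\{k:\varphi_k>0\}\subseteq\mathcal I^1\subseteq\{k:u^0_k=1\}$. Then (3) is violated by $u^0$ and is valid for $\mathcal U^*$.*

**Proof.** We have $S(\mathcal I^1,\mathcal I^0;u^0)=0$ and $\varphi(\mathcal K\setminus\mathcal I^0)=\sum_k u^0_k\varphi_k>0$. Apply Lemma 3.1. □

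Now let $u^0\in[0,1]^{\mathcal K}$ be arbitrary, and fix a tolerance $\Delta>0$. The separation problem $\mathbf H(u^0)$ of [1] is the following, with (7d)–(7g) imposed for every $k\in\mathcal K$:

$$
\begin{aligned}
\min\ &\textstyle\sum_k\big((1-u^0_k)y_k+u^0_kz_k\big) &&\text{(7a)}\\
\text{s.t. }\ &(\varphi,\pi)\in\mathcal F_{u^0}, &&\text{(7b)}\\
&\textstyle\sum_k(\alpha_k-\beta_k)\ge\Delta, &&\text{(7c)}\\
&\varphi_k\le\alpha_k\le\varphi_k+1-y_k, &&\text{(7d)}\\
&-\varphi_k\le\beta_k+\gamma_k\le-\varphi_k+1-x_k-z_k, &&\text{(7e)}\\
&0\le\alpha_k\le y_k,\quad 0\le\beta_k\le x_k,\quad 0\le\gamma_k\le z_k, &&\text{(7f)}\\
&x_k+y_k+z_k\le1,\quad x_k,y_k,z_k\in\{0,1\}. &&\text{(7g)}
\end{aligned}
$$

The *cut of a solution* is inequality (3) with $\mathcal I^1=\{k:y_k=1\}$ and $\mathcal I^0=\{k:z_k=1\}$. These sets are disjoint by (7g). We can now prove the main theorem.

**Proposition 4.2** (contains [1, Proposition 4.5])**.** *Let $u^0\in[0,1]^{\mathcal K}$ and $\Delta>0$. The cut of every feasible solution of $\mathbf H(u^0)$ is valid for $\mathcal U^*$, and hence for $\mathcal U$. It is violated by $u^0$ if and only if the solution has objective value below 1.*

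**Proof.** The objective value is $S(\mathcal I^1,\mathcal I^0;u^0)$, which gives the second assertion. For the first we verify (5). Outside $\mathcal I^1$ we have $\varphi_k\le\alpha_k=0$, by (7d) and (7f). Moreover:

- on $\mathcal I^1$, (7d) gives $\alpha_k-\beta_k\le\alpha_k\le\varphi_k$;
- outside $\mathcal I^1\cup\mathcal I^0$ we have $\gamma_k=0$, so (7e) gives $\alpha_k-\beta_k=-\beta_k\le\varphi_k$;
- on $\mathcal I^0$ we have $\alpha_k-\beta_k=-\beta_k\le0$.

Summing over $k$ and using (7c) gives $\varphi(\mathcal K\setminus\mathcal I^0)\ge\Delta>0$. Lemma 3.1 applies. □

This completes the proof of the main theorem. It used neither optimality, nor the variables $\pi$ and $x$, nor constraints (4c) and (4d).

It is remarked in [1] that an optimal solution of $\mathbf H(u^0)$ gives the most violated cut. Among the cuts of feasible solutions this is immediate from (7a). The following complement shows that, for small $\Delta$, no inequality (3) valid for $\mathcal U^*$ does better.

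Only here do we use Farkas' lemma [7, Section 7.3], in this form. If a finite system of linear equations and "$\ge$" inequalities has no real solution, then some combination of its rows, with nonnegative multipliers on the inequalities, has zero left side and positive right side.

**Proposition 4.3.** *Suppose that $u^0\in[0,1]^{\mathcal K}$ violates some inequality (3) valid for $\mathcal U^*$. Then, for all sufficiently small $\Delta>0$, problem $\mathbf H(u^0)$ is feasible, and its optimal value is the minimum of $S(\mathcal I^1,\mathcal I^0;u^0)$ over all inequalities (3) valid for $\mathcal U^*$.*

**Proof.** Let $\mathcal I^1,\mathcal I^0$ attain this minimum $s<1$. Consider the following system in $w,r$:

$$w\ge1,\qquad \ell_k=0\text{ on }\mathcal I^1,\qquad \ell_k\ge1\text{ on }\mathcal I^0,\qquad \ell_k\ge0\text{ elsewhere}.$$

Any solution could be scaled up until all nonzero $\ell_k$ are at least 1. The indicator of $\{k:\ell_k=0\}$ would then lie in $\mathcal U^*$ and violate (3). So the system has no solution.

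Take Farkas multipliers $\theta_e\ge0$ for the rows $w_e\ge1$, and $-\varphi_k$ for the other rows, so that $\varphi_k\le0$ outside $\mathcal I^1$. The vanishing of the coefficients of $r$ and $w$ gives (4b) and $\sum_v\varphi_{ev}=\theta_e\ge0$. The right side is $\sum_e\theta_e-\varphi(\mathcal I^0)>0$. Thus $\varphi$ is a circular flow satisfying (5).

Let $y$, $x$, $z$ be the indicators of $\{\varphi>0\}$, $\{\varphi<0\}\setminus\mathcal I^0$ and $\{\varphi<0\}\cap\mathcal I^0$, respectively. Put $(\alpha_k,\beta_k,\gamma_k)=|\varphi_k|(y_k,x_k,z_k)$. Since $s<1$, we have $u^0_k>0$ on $\mathcal I^1$. So (4c) holds with $\pi_k=\varphi_k/u^0_k$ where $\varphi_k>0$, and $\pi_k=0$ elsewhere. Scale $\varphi,\pi,\alpha,\beta,\gamma$ by a positive factor so that (4d) holds and all $|\varphi_k|\le1$.

Constraints (7b) and (7d)–(7g) now hold, and $\sum_k(\alpha_k-\beta_k)=\varphi(\mathcal K\setminus\mathcal I^0)>0$. The solution is therefore feasible whenever $\Delta$ is at most this number. Its value is at most $s$, because $y$ is supported in $\mathcal I^1$ and $z$ in $\mathcal I^0$. By Proposition 4.2, no feasible solution has value below $s$. □

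## 5 The separation problem G

A second problem of [1], denoted $\mathbf G(u^0)$, minimizes (7a) over $(\varphi,\pi)\in\mathcal F_{u^0}$ and binary $y,z$ subject to

$$\sum_k u^0_k\varphi_k\ge\Delta,\qquad \varphi_k\le y_k,\quad -\varphi_k\le y_k+z_k,\quad y_k+z_k\le1\quad(k\in\mathcal K). \tag{8}$$

The cut of a solution is defined as before. Proposition 4.4 of [1] asserts that the cut of an optimal solution of value below 1 is valid for $\mathcal U$. Its proof needs $\varphi(\mathcal I^1)\ge\sum_k u^0_k\varphi_k$, which can fail when $\mathcal I^1$ contains a pair with $\varphi_k<0$ and $u^0_k<1$. The assertion itself is false as stated.

**Proposition 5.1.** *There are a four-node network and a fractional vector $u^0$ with the following property. For $M\ge7$ and $0<\Delta\le1/48$, problem $\mathbf G(u^0)$ has optimal value below 1, and the cut of every optimal solution is violated by a vector of $\mathcal U$.*

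**Proof.** Take nodes $1,2,3,4$, links $12,23,34,41$ of weight 1, and two further links $13$ and $14$. Let $u'$ mark the links on shortest paths when $(w_{13},w_{14})=(2,4)$, and let $u''$ do so when $(w_{13},w_{14})=(3,1)$. With $r$ equal to the distances, all reduced lengths are integers between 0 and 7. Hence $u',u''\in\mathcal U$.

Put $u^0=\frac34u'+\frac14u''$. Let $\varphi$ be as in the table, and zero on all other pairs.

| $(e,v)$ | $(12,3)$ | $(23,3)$ | $(13,3)$ | $(12,4)$ | $(23,4)$ | $(13,4)$ |
|---|---|---|---|---|---|---|
| $u'$ | 1 | 1 | 1 | 1 | 1 | 1 |
| $u''$ | 1 | 1 | 0 | 0 | 1 | 0 |
| $u^0$ | 1 | 1 | 3/4 | 3/4 | 1 | 3/4 |
| $12\varphi$ | 1 | 1 | −1 | −1 | −1 | 1 |

This is a circular flow with $\varphi(\mathcal K)=0$ and $\sum_k u^0_k\varphi_k=1/48$. Constraints (4c) and (4d) hold with $\pi_k=1/6$ on the three pairs where $\varphi_k>0$, and $\pi_k=0$ elsewhere. Let $y$ be the indicator of the six listed pairs, and let $z=0$. We obtain a feasible solution of value $3/4$.

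The cut of any optimal solution is therefore violated by $u^0$. Since $S$ is affine in $u$, that cut is also violated by $u'$ or by $u''$. □

Lemma 3.1 supplies the missing condition.

**Proposition 5.2.** *The cut of a feasible solution of $\mathbf G(u^0)$ is valid for $\mathcal U^*$ provided that $\varphi(\mathcal I^1)>0$. This condition holds if $u^0_k=1$ for every $k\in\mathcal I^1$ with $\varphi_k<0$. In particular, it holds if $u^0$ is binary and the objective value is below 1.*

**Proof.** By (8), $\varphi_k\le0$ outside $\mathcal I^1$, and $\varphi_k=0$ outside $\mathcal I^1\cup\mathcal I^0$. So $\varphi(\mathcal K\setminus\mathcal I^0)=\varphi(\mathcal I^1)$, and Lemma 3.1 gives the first assertion. Under the hypothesis of the second,

$$\varphi(\mathcal I^1)\ \ge\ \sum_{k\in\mathcal I^1}u^0_k\varphi_k\ \ge\ \sum_{k\in\mathcal K} u^0_k\varphi_k\ \ge\ \Delta .$$

Finally, for binary $u^0$, an objective value below 1 forces $u^0_k=1$ on all of $\mathcal I^1$. □

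## 6 Final remarks

The cuts of [1] for binary vectors, and those obtained from $\mathbf H(u^0)$, are all valid because of the single chain (6). Cuts obtained from $\mathbf G(u^0)$ at fractional points need an additional test, for which $\varphi(\mathcal I^1)>0$ suffices. Proposition 4.3 concerns the relaxation $\mathcal U^*$ only. We make no claim that $\mathbf H(u^0)$ finds every violated inequality (3) that is valid for $\mathcal U$, or for the full routing problem with demands and capacities.
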